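\documentclass[journal,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\wt}{\mathsf{wt}}
\newcommand{\Dout}{D_{\mathrm{out}}}

\begin{document}

\title{On the Capacity of Private Computation of\\ Strongly Dependent Nonlinear Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In private computation (PC), a user evaluates one of $\mu$ candidate functions on data replicated across $n$ noncolluding databases and hides the choice from each database. Obead, Lin, Rosnes, and Kliewer asked for a scheme that meets the known outer bound for arbitrary nonlinear candidates. We show that in general there is none, and we find the large-field capacity of almost every family of sufficiently dependent candidates. For random maps $\F_q^f\to\F_q^r$ with $n\geq\mu\geq3$ and $0<f-r\leq\frac{n-\mu+1}{3n(\mu-1)}r$, the single-round PC capacity tends to $\frac{(n+\mu-1)r}{nr+(\mu-1)f}$ as $q\to\infty$. For random maps with any $n\geq2$, $\mu\geq3$, and $r<f<2r$, we determine the limiting download in excess of the function size within a factor of six. As a special case with $f=r+1$, we give explicit polynomial maps that obey the same capacity formula, although linear maps with identical joint entropies meet the outer bound. The converse uses the maximal correlation of the candidates and holds for nonlinear schemes of any block length.
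\end{abstract}

\section{Introduction}

Private information retrieval (PIR) \cite{CGKS} lets a user read one of several messages without telling the databases which one. For long, independent messages replicated across noncolluding databases, the smallest possible download was found by Sun and Jafar \cite{SJ17}.

In \emph{private computation (PC)}, the user wants a function of the messages. For scalar linear functions the capacity equals the PIR capacity \cite{SJ19,MM18}. For arbitrary functions, the case of two candidates was solved in \cite[Sec.~VII]{SJ19}, where the case of three or more was posed as the next open problem. Chen, Wang, and Jafar \cite{CWJ} gave an outer bound in terms of the joint entropies of the candidates. Obead, Lin, Rosnes, and Kliewer \cite{OLRK} gave a general scheme, which meets that bound when the candidates are the messages and one further function. They attributed the remaining gap to the absence of joint compression in their scheme, and asked for a scheme that closes it \cite[Sec.~IV]{OLRK}. The bound was later shown to be asymptotically tight for monomials over large fields, under a condition on the characteristic \cite{YLR}, and was extended to coded storage \cite{OLRK2}.

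In this work we show that the gap cannot be closed from the side of the scheme alone. We improve both the scheme and the bound, and the two improvements meet. Suppose that the candidates are random maps from $f$ symbols to $r$ symbols of a large field, that $n\geq\mu\geq3$, and that $0<f-r\leq\frac{n-\mu+1}{3n(\mu-1)}r$. Then the optimal download per evaluation tends to
\[
r+\frac{\mu-1}{n+\mu-1}\,(f-r)
\]
symbols, whereas the outer bound is $r+(f-r)/n$. Every additional candidate thus increases the download, even though any two candidates already determine almost all of the data. For all $n\geq 2$, $\mu\geq3$, and $r<f<2r$ we find the excess over $r$ within a factor of six. We also show that the outer bound fails for arbitrarily large ratios $f/r$, and that the capacity is not a function of the joint entropies. We do not settle the case in which all the messages are themselves candidates.

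The converse exploits the fact that mutual information need not be extractable as a common part \cite{GK,Wit}. For a single pair of variables on an expander graph, spectral information inequalities that express this fact appear in \cite{CRZ,MR}. A PC scheme processes many symbols at once and can treat them differently, so we need an inequality for product distributions (Lemma~\ref{lem:spectral}). It is guided by the principle, familiar from the analysis of Boolean functions \cite{OD,KLLM}, that a small set which does not expand owes this to few coordinates. Our scheme uses Slepian--Wolf coding, which was applied to PIR in \cite{SJ18}.

\section{Preliminaries}

\subsection{Notation}

We write $[a]=\{1,\ldots,a\}$. Logarithms are to base two. A set in a subscript or superscript denotes a tuple, as in $Z_N=(Z_i)_{i\in N}$ and $X^{[k]}=(X^{(1)},\ldots,X^{(k)})$. The \emph{maximal correlation} of $X$ and $Y$ is the norm of the map $g(Y)\mapsto\E[g(Y)\mid X]$ on functions of mean zero in $L^2$. It equals the second singular value of the matrix with entries $P(x,y)/\sqrt{P(x)P(y)}$ \cite{Wit}.

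We use the random variables
\[
\imath(U|V)=-\log P_{U|V}(U|V),\qquad
\imath(U;U'|V)=\imath(U|V)-\imath(U|U',V).
\]
The first is nonnegative, the second is symmetric in $U$ and $U'$, and both satisfy the chain rule at every sample point.

\subsection{Problem Statement}

Each of $n\geq2$ noncolluding databases stores $\bZ=(Z_1,\ldots,Z_L)$, a sequence of independent copies of a finite random variable $Z$. For $f$ independent messages, $Z$ is uniform on $\F_q^f$. There are $\mu$ candidate functions $\phi^{(1)},\ldots,\phi^{(\mu)}$. We put $X^{(v)}=\phi^{(v)}(Z)$, $X_i^{(v)}=\phi^{(v)}(Z_i)$, and $\bX^{(v)}=X^{(v)}_{[L]}$. The smallest and largest of the entropies $H(X^{(v)})$ are $H_{\min}$ and $H_{\max}$.

A user who wants $\bX^{(v)}$ draws queries $Q^{(v)}_1,\ldots,Q^{(v)}_n$ independently of $\bZ$. Database $j$ returns $A_j^{(v)}$, a fixed function of its query and $\bZ$. There is a single round. We require:
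\begin{itemize}
\item[] [Privacy] for each $j$, the law of $Q_j^{(v)}$ does not depend on $v$;
\item[] [Recovery] $H(\bX^{(v)}\mid A^{(v)}_{[n]},Q^{(v)}_{[n]})=o(L)$ for each $v$.
\end{itemize}
It follows that the law of $(Q_j^{(v)},A_j^{(v)},\bZ)$ does not depend on $v$. We drop the superscript when only one database is involved.

\begin{definition}[PC capacity]
The optimal download $D^*$ is the infimum of $\limsup_{L\to\infty}\frac1L\sum_jH(A_j|Q_j)$ over sequences of protocols. The PC capacity is $C_{\mathrm{PC}}=H_{\min}/D^*$.
\end{definition}

Our scheme has answers of fixed length and vanishing error probability, so our results also hold when the download is measured by length.

The functions in \cite{OLRK} are scalar. This includes our setting: a map $\F_q^f\to\F_q^r$ is a scalar function of $\lceil f/r\rceil$ messages over $\F_{q^r}$ that may ignore part of the last message. Ignored data affect none of the bounds below.

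We use three known results. By \cite[Thm.~1]{CWJ} (see also \cite[Thm.~1]{OLRK}),
\begin{equation}\label{eq:outer}
D^*\geq\Dout:=\max\sum_{v=1}^{\mu}n^{1-v}H(X^{(v)}|X^{[v-1]}),
\end{equation}
where the maximum is over the orderings of the candidates. By \cite[Thm.~2]{OLRK}, with the candidates in decreasing order of entropy,
\begin{equation}\label{eq:OLRK}
D^*\leq\sum_{v=1}^{\mu-1}\bigl(n^{1-v}-n^{1-\mu}\bigr)H(X^{(v)})+n^{1-\mu}H(X^{[\mu]}).
\end{equation}
Finally, by \cite{SJ19} (see \cite[Thm.~2]{CWJ}),
\begin{equation}\label{eq:simple}
D^*\leq\frac{n}{n-1}H_{\max}.
\end{equation}

\section{A Spectral Converse Bound and an Achievable Scheme}

We first state a converse (Theorem~\ref{thm:converse}) and an achievable download (Theorem~\ref{thm:scheme}) for fixed finite alphabets. We then give their consequences for large fields.

\subsection{Converse Bound}

\begin{definition}
Let $h,t>0$. A family of random variables is \emph{$(h,t)$-mixing} if no member takes any value with probability greater than $2^{-h}$, and any two members have maximal correlation at most $2^{-t/2}$.
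\end{definition}

The property is preserved when $t$ is decreased.

\begin{theorem}\label{thm:converse}
Let $k\geq0$ and $\nu=\mu-k\geq3$. Suppose that $X^{(k+1)},\ldots,X^{(\mu)}$ are $(h,t)$-mixing conditioned on each value of $X^{[k]}$. Then
\[
D^*\geq\sum_{v=1}^kn^{1-v}H(X^{(v)}|X^{[v-1]})
+n^{-k}\Bigl[\min_{v>k}H(X^{(v)}|X^{[k]})+\Omega-c(1+\sqrt t)\Bigr],
\]
where $c$ depends only on $n$ and $\mu$, in each of the following cases:
\begin{enumerate}
\item[(a)] $\displaystyle\Omega=\frac{\nu-1}{n+\nu-1}\,t$, provided that $n\geq\nu$ and $\displaystyle t\leq\frac{n-\nu+1}{3n(\nu-1)}\,h$;
\item[(b)] $\displaystyle\Omega=\Bigl(\frac2t+\frac{3n}{\min\{\nu t,h\}}\Bigr)^{-1}$, with no further condition.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:converse}.

\subsection{Achievability}

\begin{theorem}\label{thm:scheme}
Let $\mu\geq3$. Let $G$ be a function of $Z$ such that $G$ and any two candidates determine all the candidates. Then
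\[
D^*\leq H(G)+\frac{nH_{\max}+(\mu-1)H(X^{[\mu]})}{n+\mu-1}.
\]
\end{theorem}

Fix $n,\mu,f,r$, and draw the candidates independently and uniformly from all maps $\F_q^f\to\F_q^r$. They are drawn once and made public, so a protocol may be tailored to them. A statement holds for \emph{generic} candidates if it holds with probability tending to one as $q\to\infty$. The limit $L\to\infty$ is taken first.

\begin{theorem}\label{thm:generic}
Let $\mu\geq3$ and $f=r+d$ with $0<d<r$. The following hold for generic candidates.
\begin{enumerate}
\item[(a)] If $n\geq\mu$ and $d\leq\frac{n-\mu+1}{3n(\mu-1)}r$, or if $(n,\mu)=(2,3)$, then
\begin{equation}\label{eq:capacity}
\frac{D^*}{\log q}=r+\frac{(\mu-1)d}{n+\mu-1}+o(1),\qquad
C_{\mathrm{PC}}=\frac{(n+\mu-1)r}{nr+(\mu-1)f}+o(1).
\end{equation}
\item[(b)] For every $n\geq2$,
\[
\frac{\theta}{6}-o(1)\leq\frac{D^*}{\log q}-r\leq\theta+o(1),
\qquad\text{where }\theta=\min\Bigl\{\frac{(\mu-1)d}{n+\mu-1},\frac r{n-1}\Bigr\}.
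\]
\end{enumerate}
\end{theorem}

The next result allows weaker dependence. It identifies the number of candidates at which the outer bound stops being tight.

\begin{corollary}\label{cor:threshold}
Let $n\geq3$ and $f=(k+1)r+d$, where $k\geq0$ and $0<d<\frac{n-2}{3(n+2)}r$. For generic candidates, $D^*-\Dout=o(\log q)$ if $\mu=k+2$. If $\mu\geq k+3$, then $D^*-\Dout\geq\gamma\log q$ for some $\gamma>0$ that does not depend on $q$.
\end{corollary}

Both results are proved in Section~\ref{sec:special}.

\begin{remark}\leavevmode
\begin{itemize}
\item For three generic candidates with $r<f\leq19r/18$, formula \eqref{eq:capacity} holds for every $n\geq2$.
\item Some restriction on $d$ is necessary. By \eqref{eq:simple}, formula \eqref{eq:capacity} is false when $d>\frac{n+\mu-1}{(n-1)(\mu-1)}r$. As $n\to\infty$, this threshold is three times the one in Theorem~\ref{thm:generic}(a).
\item If $\mu>n$ and $(n-1)d\leq r$, then $\theta\geq d/2$. The excess download is then within a constant factor of that of downloading all the data, although \eqref{eq:outer} allows it to be $n$ times smaller.
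\end{itemize}
\end{remark}

\subsection{Achievable Scheme for Theorem~\ref{thm:scheme}}

The first database sends the values of $G$, using $LH(G)+o(L)$ bits, whatever the demand is.

A \emph{segment} consists of $\beta=n+\mu-1$ positions. Let $v$ be the desired index and $u_0,\ldots,u_{\mu-2}$ the other indices. For $j\in[n]$, define an injection $\tau_j\colon[\mu]\to[\beta]$ by
\[
\tau_j(v)=j,\qquad\tau_j(u_a)=n+1+\bigl((a+j)\bmod(\mu-1)\bigr).
\]
The user privately draws a uniform permutation $\pi$ of $[\beta]$ and sends $\pi\circ\tau_j$ to the database that plays role $j$. For each $u\in[\mu]$, that database evaluates $\phi^{(u)}$ at position $\pi(\tau_j(u))$. Table~\ref{tab:scheme} gives an example.

\begin{table}[h]
\centering
\caption{Values computed in one segment for $n=\mu=3$ and $v=1$, before permuting the positions.}
\label{tab:scheme}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}\hline
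role $1$&role $2$&role $3$\\\hline
$X_1^{(1)},X_5^{(2)},X_4^{(3)}$&$X_2^{(1)},X_4^{(2)},X_5^{(3)}$&$X_3^{(1)},X_5^{(2)},X_4^{(3)}$\\\hline
\end{tabular}
\end{table}

A \emph{block} consists of $n!$ segments, one for each assignment of roles to databases, with independent permutations $\pi$. The same queries are used in all blocks. Let $M_j$ be the list of values that database $j$ computes in a block, ordered by segment and function index. The database returns only a bin index of the sequence of these lists over all blocks.

\subsubsection{Recovery and Privacy}
In each segment a database receives a uniformly random injection $[\mu]\to[\beta]$, independently across segments and regardless of $v$. This gives privacy.

The lists $M_1,\ldots,M_n$ contain the desired value at positions $\pi(1),\ldots,\pi(n)$ of each segment. At every other position, roles $1$ and $2$ evaluate different functions, because $\mu-1\geq2$. Together with $G$, these determine the desired value. It therefore suffices to recover all the lists.

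\subsubsection{Achievable Rate}
Given the queries, the tuples $M_{[n]}$ of different blocks are independent, with a common law that depends only on $v$. Moreover,
\[
H(M_{[n]})\leq\sigma:=n!\,\bigl[nH_{\max}+(\mu-1)H(X^{[\mu]})\bigr].
\]
Since all role assignments occur, $H(M_J)$ depends only on $|J|$. By submodularity it is concave in $|J|$. Hence $H(M_J|M_{[n]\setminus J})\leq|J|\sigma/n$ for all $J\subseteq[n]$.

By the Slepian--Wolf theorem \cite{SW,Cover}, independent random binning at any rate above $\sigma/n$ bits per block and database has vanishing average error probability. This holds for each of the $\mu$ laws, so one fixed choice of binning maps works for all demands. A block has $n!\beta$ positions, so the lists cost $\sigma/(n!\beta)$ bits per position. This proves Theorem~\ref{thm:scheme}.

\section{Proof of the Converse Bound of Theorem~\ref{thm:converse}}
\label{sec:converse}

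The proof shows that an efficient protocol must resemble the scheme above. We assign to each answer a set of positions on which it is informative. On each of these it can avoid revealing unwanted information for at most one demand. Privacy forces the same assignment for all demands, and recovery forces the sets of the $n$ answers to cover nearly all positions.

Throughout, $c$ denotes constants that depend only on $n$ and $\mu$.

\subsection{Reduction}

We begin with the recursion behind \eqref{eq:outer}. Put $D_i=\sum_jH(A_j|\bX^{[i]},Q_j)$. For $v>i$, recovery gives
\begin{equation}\label{eq:step}
D_i\geq H(A^{(v)}_{[n]}|\bX^{[i]},Q^{(v)}_{[n]})
\geq LH(X^{(v)}|X^{[i]})+H(A^{(v)}_{[n]}|\bX^{[i]},\bX^{(v)},Q^{(v)}_{[n]})-o(L).
\end{equation}
For $v=i+1$ the last entropy is at least $H(A_j|\bX^{[i+1]},Q_j)$ for each $j$, and hence at least $D_{i+1}/n$. We use this for $i=0,\ldots,k-1$. For $i=k$ we average \eqref{eq:step} over $v>k$.

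Now condition on a value of $\bX^{[k]}$, and relabel the remaining candidates $1,\ldots,\nu$. The symbols $Z_i$ are still independent of each other and of the queries, and the candidates are $(h,t)$-mixing at every position. Define, under this conditioning,
\[
\Lambda=\frac1\nu\sum_vH(A^{(v)}_{[n]}|\bX^{(v)},Q^{(v)}_{[n]}),\qquad
e=\frac1\nu\sum_vH(\bX^{(v)}|A^{(v)}_{[n]},Q^{(v)}_{[n]}).
\]
It suffices to prove
\begin{equation}\label{eq:goal}
\Lambda\geq\Omega L-c(1+\sqrt t)L-ce,
\end{equation}
because the average of $e$ over $\bX^{[k]}$ is $o(L)$. We will not need the $Z_i$ to be identically distributed.

\subsection{Pointwise Inequalities}

\begin{lemma}\label{lem:spectral}
Let $K\subseteq[L]$, $Y=(X_i^{(u_i)})_{i\in K}$, and $Y'=(X_i^{(u'_i)})_{i\in K}$, where $u_i\neq u_i'$ for all $i\in K$. Let $W$ be a function of $Z_{[L]\setminus K}$, and let $A$ be a function of $\bZ$. Then
\[
\Delta=\min_{S\subseteq K}\bigl\{t|S|+\imath(A|Y'_S,W)\bigr\}-\imath(A|Y,W)-2\,\imath(A;Z_K|Y',W)
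\]
satisfies $\E\,2^{\Delta/2}\leq2^{|K|/2}$.
\end{lemma}

\begin{IEEEproof}
Let $g$ be a function of $Y'$, with orthogonal (Efron--Stein) decomposition $g=\sum_{S\subseteq K}g_S$ \cite[Sec.~8.3]{OD}. The map $g\mapsto\E[g|Y]$ is a tensor product over $i\in K$. Each factor fixes the constants and maps functions of mean zero to functions of mean zero, with norm at most $2^{-t/2}$. The images of the $g_S$ are therefore orthogonal, and
\begin{equation}\label{eq:ES}
\|\E[g|Y]\|_2^2\leq\sum_S2^{-t|S|}\|g_S\|_2^2\leq\sum_S2^{-t|S|}\|\E[g|Y'_S]\|_2^2.
\end{equation}

Condition on a value of $W$, which does not change the law of $Z_K$. Fix a value $a$ of $A$, and put
\[
p=\Pr(A=a|Z_K),\qquad p_Y=\E[p|Y],\qquad p_S=\E[p|Y'_S],\qquad
g=p_K\min_{S\subseteq K}\sqrt{2^{t|S|}/p_S},
\]
with $g=0$ where $p_K=0$. For every $S$ we have $0\leq\E[g|Y'_S]\leq\sqrt{2^{t|S|}p_S}$. Thus \eqref{eq:ES} gives $\|\E[g|Y]\|_2^2\leq2^{|K|}\E p$.

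On the event $A=a$ we have $2^{\Delta/2}=g\sqrt{p_Y}/p$. By the Cauchy--Schwarz inequality,
\[
\E\bigl[2^{\Delta/2}\mathbf 1_{A=a}\bigr]\leq\E[g\sqrt{p_Y}]\leq\|\E[g|Y]\|_2\sqrt{\E p}\leq2^{|K|/2}\E p.
\]
Sum over $a$ and average over $W$.
\end{IEEEproof}

Fix the queries, so that $A_1,\ldots,A_n$ are functions of $\bZ$. A \emph{view} is a map $\chi\colon[L]\to\{0,1,\ldots,\nu,*\}$. It reveals $X_\chi=(X_i^{(\chi(i))})_{i\in[L]}$, where $X_i^{(0)}$ is constant and $X_i^{(*)}=Z_i$. A \emph{collection} consists of some of the answers and one $X_\chi$. There are at most $2^{cL}$ collections.

If $U,V,V'$ are collections and $V'$ determines $V$, then $\Delta=\imath(U|V')-\imath(U|V)$ satisfies $\E\,2^{\Delta}\leq1$. Consider all these variables $\Delta$, together with those of Lemma~\ref{lem:spectral} in which $A$ is an answer and $W$ is revealed by a view. Let $\varepsilon$ be the maximum of zero and these at most $2^{cL}$ variables. By Jensen's inequality,
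\begin{equation}\label{eq:eps}
\E\,\varepsilon\leq2\log\E\,2^{\varepsilon/2}\leq cL.
\end{equation}

We now also fix the value of $\bZ$, and write $F\gtrsim F'$ for $F\geq F'-c\varepsilon$. For all the above choices at once,
\begin{align}
\imath(U|V)&\gtrsim\imath(U|V')\qquad\text{if $V'$ determines $V$},\label{eq:M}\\
\imath(A|Y,W)+2\,\imath(A;Z_K|Y',W)&\gtrsim\min_{S\subseteq K}\bigl\{t|S|+\imath(A|Y'_S,W)\bigr\}.\label{eq:S}
\end{align}
We may therefore choose sets and views depending on the value of $\bZ$. An expression such as $\imath(A|Z_T)$ always means the function defined for the fixed set $T$, evaluated at that value.

One consequence of \eqref{eq:M} is used repeatedly. Let $Y$ be revealed by a view supported on $N$, and let $W,W'$ be revealed by views supported off $N$. If $W'$ determines $W$ and the tuple of answers $A'$ contains $A$, then
\begin{equation}\label{eq:I}
\imath(A';Z_N|Y,W')\gtrsim\imath(A;Z_N|Y,W).
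\end{equation}
Indeed, by independence of the positions, the right side equals $\imath(Z_N|Y)-\imath(Z_N|A,Y,W)$, and similarly for the left side.

\subsection{The Structure of One Answer}

Let $A$ be one answer. For a view $\chi$ and sets $N\subseteq T\subseteq[L]$, put
\[
\eta(\chi)=\imath(A|X_\chi),\qquad
\kappa_T(v,N)=\imath(A;Z_N|X^{(v)}_N,Z_{T\setminus N}).
\]
Thus $\kappa_T(v,N)\gtrsim0$ measures the information on $N$ that is unwanted under demand $v$. Give the labels $0$, $u\in[\nu]$, and $*$ the weights $0$, $t$, and $3t/2$, respectively. Let $\wt(\chi)$ be the total weight of a view. We write $\chi[N\to u]$ for the view obtained from $\chi$ by giving all positions of $N$ the label $u$.

Given $B\subseteq[L]$, let $\chi$ minimize $\eta+\wt$ among the views that equal $*$ on $B$. Ties are broken by a fixed rule. We call $\chi$ the \emph{layer over $B$}, and put
\[
R=\{i\notin B:\chi(i)\neq0\},\qquad T=B\cup R,\qquad P_v=\chi^{-1}(v),\qquad P=\bigcup_{v\in[\nu]}P_v,
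\]
\[
s_v=\max_{N\subseteq P_v}\Bigl\{\frac t2|N|-\kappa_T(v,N)\Bigr\}.
\]

\begin{lemma}\label{lem:layer}
Let $v\in[\nu]$. For disjoint sets $N\subseteq R\setminus P_v$ and $E\subseteq P$,
\begin{equation}\label{eq:L0}
\eta(\chi[N\to v][E\to0])-\eta(\chi[N\to*])\gtrsim\frac t2|N|+t|E|.
\end{equation}
Furthermore,
\begin{align}
\kappa_T(v,N)&\gtrsim\frac t2|N|-s_v\qquad\text{for all }N\subseteq R,\label{eq:L1}\\
\kappa_T(v,R)&\gtrsim\frac t2|R|-s_v+\sum_{u\neq v}s_u,\label{eq:L2}\\
\kappa_T(v,R)&\gtrsim2\sum_{u\neq v}s_u.\label{eq:L3}
\end{align}
\end{lemma}

\begin{IEEEproof}
\emph{Proof of \eqref{eq:L0}.} Put $\xi=\chi[N\to v][E\to0]$ and $K=N\cap P$. Then $\chi[N\to*]=\chi[K\to*]$. Minimality of $\chi$ gives
\[
b:=\eta(\chi)-\eta(\chi[K\to*])\leq\frac t2|K|.
\]
Apply \eqref{eq:S} with $Y=X_K^{(v)}$, with $Y'$ the part of $X_\chi$ on $K$, and with $W$ the part of $X_\xi$ off $K$. The part of $X_\chi$ off $K$ determines $W$, so $b\gtrsim\imath(A;Z_K|Y',W)$ by \eqref{eq:I}.

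The view that reveals $(Y'_S,W)$ equals $*$ on $B$ and has weight $\wt(\chi)-t|K\setminus S|-t|E|-\frac t2|N\setminus K|$. By minimality, for every $S\subseteq K$,
\[
t|S|+\imath(A|Y'_S,W)\geq\eta(\chi)+t|K|+t|E|+\frac t2|N\setminus K|.
\]
Hence
\[
\eta(\xi)\gtrsim\eta(\chi[N\to*])-b+t|K|+t|E|+\frac t2|N\setminus K|,
\]
and \eqref{eq:L0} follows from the bound on $b$.

\emph{Proof of \eqref{eq:L1}.} Put $N'=N\setminus P_v$. The chain rule gives
\[
\kappa_T(v,N)=\imath(A;Z_{N'}|X_N^{(v)},Z_{T\setminus N})+\kappa_T(v,N\cap P_v).
\]
Off $N'$, the conditioning in the first term determines $X_\chi$. By \eqref{eq:I} and by \eqref{eq:L0} with $E=\emptyset$, that term is $\gtrsim\frac t2|N'|$. The second term is at least $\frac t2|N\cap P_v|-s_v$ by definition.

\emph{Proof of \eqref{eq:L2} and \eqref{eq:L3}.} Let $N_u\subseteq P_u$ attain $s_u$. Put $K=\bigcup_{u\neq v}N_u$ and $N=R\setminus(K\cup P_v)$. Let $Y'$ be the part of $X_\chi$ on $K$, let $W=(X^{(v)}_{R\setminus K},Z_B)$, and put $a=\imath(A;Z_K|Y',W)$. Expanding $a$ by the chain rule over the disjoint sets $N_u$ and using \eqref{eq:I}, we get
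\begin{equation}\label{eq:a}
a\lesssim\sum_{u\neq v}\kappa_T(u,N_u)=\frac t2|K|-\sum_{u\neq v}s_u.
\end{equation}
The pair $(Y'_S,W)$ is revealed by $\chi[N\to v][K\setminus S\to0]$. We apply \eqref{eq:S} with $Y=X_K^{(v)}$, and then \eqref{eq:L0} with $E=K\setminus S$. This gives
\[
\eta(\chi[R\to v])+2a\gtrsim\eta(\chi[N\to*])+\frac t2|N|+t|K|.
\]
Also, by the chain rule and \eqref{eq:I},
\[
\eta(\chi[N\to*])-\eta(\chi[R\to*])
=\imath(A;Z_K|Y',X^{(v)}_{P_v},Z_{N\cup B})+\kappa_T(v,P_v)
\gtrsim a+\kappa_T(v,P_v).
\]
Since $\kappa_T(v,R)=\eta(\chi[R\to v])-\eta(\chi[R\to*])$, these two inequalities and \eqref{eq:a} yield
\[
\kappa_T(v,R)\gtrsim\frac t2|R\setminus P_v|+\sum_{u\neq v}s_u+\kappa_T(v,P_v).
\]
For \eqref{eq:L2}, use $\kappa_T(v,P_v)\geq\frac t2|P_v|-s_v$. For \eqref{eq:L3}, use $\kappa_T(v,P_v)\gtrsim0$ and $\frac t2|P_u|\gtrsim s_u$.
\end{IEEEproof}

Revealing $Z_R$ may expose further positions on which $A$ is informative, so we stack several layers. Put $\ell=\lceil\sqrt t\,\rceil$, and write $F\succeq F'$ for $F\geq F'-c(\ell\varepsilon+tL/\ell)$. By \eqref{eq:eps}, this error has mean at most $c(1+\sqrt t)L$.

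\begin{lemma}\label{lem:stack}
There are a set $T\subseteq[L]$ and numbers $s_1,\ldots,s_\nu$, depending only on the function $A$ and the value of $\bZ$, such that for all $v\in[\nu]$ and $N\subseteq T$,
\begin{align}
\kappa_T(v,N)&\succeq\frac t2|N|-s_v,\label{eq:T1}\\
\kappa_T(v,T)&\succeq\frac t2|T|-s_v+\sum_{u\neq v}s_u,\label{eq:T2}\\
\frac1\nu\sum_u\imath(A|\bX^{(u)})&\succeq\frac{2(\nu-1)}\nu\sum_us_u+\frac13\,\imath(A|Z_T).\label{eq:T3}
\end{align}
\end{lemma}

\begin{IEEEproof}
Start with $T_0=\emptyset$. Take the layer over $T_{l-1}$, call its set of new positions $R_l$, and put $T_l=T_{l-1}\cup R_l$. Stop at the first layer whose set $P$ has at most $L/\ell$ elements. The sets $P$ of different layers are disjoint, so there are at most $\ell$ layers. Let $T$ be the last $T_l$, and let $s_v$ be the sum of the corresponding numbers over all layers.

For $N\subseteq T$, the chain rule gives
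\[
\kappa_T(v,N)=\sum_l\imath\bigl(A;Z_{N\cap R_l}\bigm|X_N^{(v)},Z_{(T\setminus N)\cup T_{l-1}}\bigr).
\]
By \eqref{eq:I}, the $l$-th term is $\gtrsim\kappa_{T_l}(v,N\cap R_l)$. Summing \eqref{eq:L1}--\eqref{eq:L3} over the layers proves \eqref{eq:T1}, \eqref{eq:T2}, and $\kappa_T(v,T)\succeq2\sum_{u\neq v}s_u$. With $m_v=\imath(A|\bX^{(v)},Z_T)$, the last inequality and \eqref{eq:I} give
\begin{equation}\label{eq:split}
\imath(A|\bX^{(v)})=\imath(A;Z_T|\bX^{(v)})+m_v\succeq2\sum_{u\neq v}s_u+m_v.
\end{equation}

Let $\chi$ be the last layer. Compare it with the view that is $*$ on $T$, is $u$ on a set $S\subseteq[L]\setminus T$, and is $0$ elsewhere. Minimality, the stopping rule, and \eqref{eq:M} give
\[
t|S|+\imath(A|X_S^{(u)},Z_T)\geq\eta(\chi)-\frac t2|P|\succeq\imath(A|Z_T).
\]
Apply \eqref{eq:S} with $K=[L]\setminus T$, $Y=X_K^{(v)}$, $Y'=X_K^{(u)}$, and $W=Z_T$. Since $\imath(A|\bZ)=0$, we get $m_v+2m_u\succeq\imath(A|Z_T)$ for $u\neq v$. The average of the $m_v$ is thus $\succeq\frac13\imath(A|Z_T)$. Averaging \eqref{eq:split} over $v$ proves \eqref{eq:T3}.
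\end{IEEEproof}

\subsection{Combining the Answers}

Let $A_1,\ldots,A_n$ be the answers for demand $v$, and put $\lambda=\imath(A_{[n]}|\bX^{(v)})$. For any disjoint sets $N_1,\ldots,N_n$, the chain rule and the nonnegativity of $\imath(\cdot|\cdot)$ give
\begin{equation}\label{eq:chain}
\lambda\geq\sum_j\imath\bigl(A_{[n]};Z_{N_j}\bigm|\bX^{(v)},Z_{N_1\cup\cdots\cup N_{j-1}}\bigr).
\end{equation}
Next, let $\xi_1,\ldots,\xi_n$ be views that equal $0$ on a set $O$. By the mixing assumption, the chain rule, and \eqref{eq:M},
\begin{equation}\label{eq:cover}
h|O|\leq\imath(\bX^{(v)}|Z_{[L]\setminus O})
\leq\imath(A_{[n]},\bX^{(v)}|Z_{[L]\setminus O})
\lesssim\sum_j\imath(A_j|X_{\xi_j})+\imath(\bX^{(v)}|A_{[n]}).
\end{equation}

A \emph{mean} below is taken over $\bZ$, a uniform demand $v$, its queries, and a uniform database index $j$. The means of $\lambda$ and $\imath(\bX^{(v)}|A_{[n]})$ are $\Lambda$ and $e$. Privacy enters as follows. If numbers $x_{j,1},\ldots,x_{j,\nu}$ depend only on $(Q_j,\bZ)$, then they are independent of the demand, so $x_{j,v}$ has the same mean as $\frac1\nu\sum_ux_{j,u}$. In particular, since $\imath(A_j|\bX^{(v)})\leq\lambda$,
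\begin{equation}\label{eq:privacy}
\text{the mean of }\ \frac1\nu\sum_u\imath(A_j|\bX^{(u)})\ \text{ is at most }\Lambda.
\end{equation}
Between means, $\succeq$ allows an error of $c(1+\sqrt t)L+ce$.

\subsubsection{Case (a)}
Let $T^j$ and $s_{j,u}$ be given by Lemma~\ref{lem:stack} for $A_j$, and put $O=[L]\setminus\bigcup_jT^j$. Denote the means of $s_{j,v}$, $\imath(A_j|Z_{T^j})$, and $|O|$ by $s$, $m$, and $\omega$.

Use \eqref{eq:chain} with $N_j=T^j\setminus\bigcup_{l<j}T^l$. By \eqref{eq:I}, its $j$-th term is $\gtrsim\kappa_{T^j}(v,N_j)$, computed for $A_j$. We apply \eqref{eq:T2} for $j=1$ and \eqref{eq:T1} for $j>1$ to get
\[
\lambda\succeq\frac t2(L-|O|)-\sum_js_{j,v}+\sum_{u\neq v}s_{1,u}.
\]
Any database can be put first. Averaging over that choice and taking means, we obtain
\begin{equation}\label{eq:H1}
\Lambda\succeq\frac t2(L-\omega)-(n-\nu+1)s.
\end{equation}
From \eqref{eq:T3} and \eqref{eq:privacy}, and from \eqref{eq:cover}, we obtain
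\begin{equation}\label{eq:H2}
\Lambda\succeq2(\nu-1)s+\frac m3,\qquad nm\succeq h\omega.
\end{equation}
Add $2(\nu-1)$ times \eqref{eq:H1} to $n-\nu+1$ times the first inequality of \eqref{eq:H2}. The terms in $s$ cancel, and the second inequality of \eqref{eq:H2} leaves
\[
(n+\nu-1)\Lambda\succeq(\nu-1)tL+\Bigl[\frac{(n-\nu+1)h}{3n}-(\nu-1)t\Bigr]\omega.
\]
The bracket is nonnegative by assumption. This proves \eqref{eq:goal} in case (a).

\subsubsection{Case (b)}
Let $\chi_j$ be the layer over $\emptyset$ for $A_j$, with sets $R^j$ and $P^j_u$, and put $O=[L]\setminus\bigcup_jR^j$. Denote the means of $|P^j_v|$, $\imath(A_j|X_{\chi_j})$, and $|O|$ by $p$, $m$, and $\omega$.

Let $N_j$ consist of the positions of $R^j\setminus P^j_v$ that lie in no earlier $N_l$. Off $N_j$, the conditioning in the $j$-th term of \eqref{eq:chain} determines $X_{\chi_j}$. By \eqref{eq:I} and \eqref{eq:L0}, that term is $\gtrsim\frac t2|N_j|$. Together with \eqref{eq:cover}, this gives
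\[
\Lambda\succeq\frac t2(L-\omega-np),\qquad nm\succeq h\omega.
\]
For $u\neq u'$, inequality \eqref{eq:S} with $K=[L]$ and the minimality of $\chi_j$ give
\[
\imath(A_j|\bX^{(u)})+2\,\imath(A_j|\bX^{(u')})\gtrsim\imath(A_j|X_{\chi_j})+\wt(\chi_j).
\]
The mean of $\wt(\chi_j)$ is at least $\nu tp$, so $3\Lambda\succeq m+\nu tp$ by \eqref{eq:privacy}.

Multiply these three inequalities between means by $2\Omega/t$, $\Omega/h$, and $n\Omega/\min\{\nu t,h\}$, respectively, and add them. Each multiplier is at most one. Since $m,p\geq0$, the result is $\Lambda\succeq\Omega L$. This proves \eqref{eq:goal} in case (b) and completes the proof of Theorem~\ref{thm:converse}.

\section{Special Cases: Random Functions and Polynomials}
\label{sec:special}

\subsection{Random Functions}

\begin{lemma}\label{lem:random}
Let $f=(k+1)r+d$ with $k\geq0$ and $0<d<r$, and let $\mu\geq k+2$. Generic candidates have the following properties.
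\begin{enumerate}
\item[(i)] $H(X^{[k]})\geq kr\log q-1$.
\item[(ii)] Conditioned on each value of $X^{[k]}$, the other candidates are $(h,t)$-mixing with $h=r\log q-1$ and $t=d\log q-O(\log\log q)$.
\item[(iii)] There is a function $G$ of $Z$ with $H(G)=o(\log q)$ such that $G$ and any $k+2$ candidates determine $Z$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
By the Chernoff and union bounds, generically all fibers of $(\phi^{(1)},\ldots,\phi^{(k)})$ have size within a factor of two of $q^{r+d}$. This gives (i).

Fix one such fiber, of size $\delta q^r$ with $\delta\geq q^d/2$, and two of the other candidates. Let $\Gamma$ be the $q^r\times q^r$ matrix that counts the points of the fiber with each pair of values. It is a sum of independent matrices, each with a single uniformly placed entry equal to one. The centered summands have norm at most $2$, and the variance parameter is at most $\delta$. The rectangular matrix Bernstein inequality \cite[Thm.~1.6]{Tropp} gives
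\[
\Pr\bigl(\|\Gamma-\E\Gamma\|\geq y\bigr)\leq2q^r\exp\Bigl(-\frac{y^2/2}{\delta+2y/3}\Bigr).
\]
For $y=\sqrt\delta\ln q$, this tends to zero faster than any power of $1/q$. So does the probability that a row or column sum lies outside $[\delta/2,2\delta]$. We may therefore exclude these events for all fibers and pairs.

No value then has conditional probability above $2q^{-r}$. Since $\E\Gamma$ has rank one, the second singular value of the normalized matrix is at most $2y/\delta=2\ln q/\sqrt\delta$. This gives (ii).

Call $z$ exceptional if some $k+2$ candidates take the same values at $z$ and at another point. The expected fraction of exceptional points is at most $2^\mu q^{d-r}$. By Markov's inequality the fraction is generically $o(1)$. Let $G$ equal $Z$ at exceptional points and a new constant symbol elsewhere. Then $H(G)\leq1+o(1)f\log q$, which gives (iii).
\end{IEEEproof}

In the next two proofs, entropies, downloads, $h$, $t$, and $\Omega$ are divided by $\log q$. The error term of Theorem~\ref{thm:converse} is then $o(1)$.

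\begin{IEEEproof}[Proof of Theorem~\ref{thm:generic}]
Use Lemma~\ref{lem:random} with $k=0$. Each candidate has entropy $r-o(1)$, and each pair has entropy $f-o(1)$. Theorem~\ref{thm:scheme} and \eqref{eq:simple} give the upper bounds in both parts.

For $n\geq\mu$, the lower bound in (a) follows from Theorem~\ref{thm:converse}(a), after decreasing $t$ by $o(1)$ if necessary. For $(n,\mu)=(2,3)$ it follows from \eqref{eq:outer}, which gives $D^*\geq r+d/n-o(1)$.

The latter bound also proves (b) for $n\leq3$, since $\theta\leq d$. For $n\geq4$ we have $2/d\leq2/\theta$, $3n/(\mu d)\leq3/\theta$, and $3n/r\leq4/\theta$. Theorem~\ref{thm:converse}(b) then applies with $\Omega\geq\theta/6-o(1)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:threshold}]
Put $\bar D=r\sum_{i=0}^kn^{-i}+dn^{-k-1}$. The conditional entropies in \eqref{eq:outer} are at most $r$ and sum to at most $f$, so $\Dout\leq\bar D$. Lemma~\ref{lem:random} gives $\Dout\geq\bar D-o(1)$. If $\mu=k+2$, then \eqref{eq:OLRK} gives $D^*\leq\bar D$.

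If $\mu\geq k+3$, keep only the first $k+3$ candidates, which cannot increase $D^*$. Theorem~\ref{thm:converse}(a) with $\nu=3$ gives
\[
D^*\geq r\sum_{i=0}^kn^{-i}+n^{-k}\min\Bigl\{\frac{2d}{n+2},\frac{(n-2)r}{3n(n+2)}\Bigr\}-o(1).
\]
Under the assumptions on $n$ and $d$, both entries of the minimum exceed $d/n$.
\end{IEEEproof}

\subsection{Polynomials}

Let $q>\max\{r,\mu\}$ be prime, and let $f=r+1$. For $v\in[\mu]$, define
\begin{align*}
\phi^{(v)}(w_0,\ldots,w_r)&=(w_1+vw_0,\ w_2+vw_0^2,\ \ldots,\ w_r+vw_0^r),\\
\psi^{(v)}(w_0,\ldots,w_r)&=(w_1+vw_0,\ w_2,\ \ldots,\ w_r).
\end{align*}
In both families each candidate is uniform on $\F_q^r$, and any two candidates determine the data. The two families therefore have exactly the same joint entropies.

\begin{corollary}\label{cor:poly}
Let $n\geq\mu\geq3$ and $r\geq\frac{3n(\mu-1)}{n-\mu+1}$. For the linear family $\psi$, we have $D^*/\log q=r+1/n$. For the polynomial family $\phi$, as $q\to\infty$ through the primes,
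\[
\frac{D^*}{\log q}\longrightarrow r+\frac{\mu-1}{n+\mu-1}>r+\frac1n.
\]
In particular, the joint entropies of the candidates do not determine the PC capacity.
\end{corollary}

\begin{IEEEproof}
For $\psi$, the user downloads $w_2,\ldots,w_r$ openly. The first coordinate is a linear combination of two messages and can be computed privately at cost $1+1/n$ \cite[Thm.~1]{SJ19}. This meets \eqref{eq:outer}.

For $\phi$, the difference $X^{(v)}-X^{(u)}=(v-u)(w_0,w_0^2,\ldots,w_0^r)$ is independent of $X^{(u)}$. Conditional expectation is thus a convolution on $\F_q^r$, whose singular values are the moduli of the Fourier coefficients of this difference. Each nontrivial coefficient is the average of a nontrivial additive character over the values of a polynomial of degree between $1$ and $r<q$. By Weil's bound \cite[Thm.~5.38]{LN}, its modulus is at most $(r-1)/\sqrt q$.

The family is therefore $(h,t)$-mixing with $h=r\log q$ and $t=\log q-2\log(r-1)$. Apply Theorem~\ref{thm:converse}(a) with $k=0$, and Theorem~\ref{thm:scheme} with $G$ constant.
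\end{IEEEproof}

For example, let $n=10$, $\mu=3$, and $r=8$. The outer bound \eqref{eq:outer} is $8.1$ symbols per evaluation, and the scheme of \cite{OLRK} downloads $8.73$. The limiting optimum for $\phi$ is $8+\frac16$.

\section{Conclusion}

We determined the large-field PC capacity of generic, strongly dependent candidates when there are at least as many databases as candidates. The capacity is achieved by distributed compression and lies strictly below the known outer bound, which answers the question of \cite[Sec.~IV]{OLRK} in the negative. No formula in the joint entropies alone can replace that bound. The exact capacity of generic candidates remains open outside the ranges of Theorem~\ref{thm:generic}(a) and of the cases where the earlier bounds meet. Our results also leave open whether the outer bound is attained in private monomial computation over a fixed field.

\begin{thebibliography}{99}

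\bibitem{CGKS}
B.~Chor, O.~Goldreich, E.~Kushilevitz, and M.~Sudan, ``Private information retrieval,'' in \emph{Proc. 36th IEEE Symp. Found. Comp. Sci.}, 1995, pp.~41--50.

\bibitem{SJ17}
H.~Sun and S.~A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~7, pp.~4075--4088, 2017.

\bibitem{SJ19}
H.~Sun and S.~A. Jafar, ``The capacity of private computation,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~6, pp.~3880--3897, 2019.

\bibitem{MM18}
M.~Mirmohseni and M.~A. Maddah-Ali, ``Private function retrieval,'' in \emph{Proc. Iran Workshop Commun. Inf. Theory}, 2018.

\bibitem{CWJ}
Z.~Chen, Z.~Wang, and S.~Jafar, ``The asymptotic capacity of private search,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2018, pp.~2122--2126. arXiv:1801.05768.

\bibitem{OLRK}
S.~A. Obead, H.-Y. Lin, E.~Rosnes, and J.~Kliewer, ``On the capacity of private nonlinear computation for replicated databases,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2019. arXiv:2307.01772.

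\bibitem{YLR}
Y.~Yakimenka, H.-Y. Lin, and E.~Rosnes, ``On the capacity of private monomial computation,'' 2020, arXiv:2001.06320.

\bibitem{OLRK2}
S.~A. Obead, H.-Y. Lin, E.~Rosnes, and J.~Kliewer, ``Private function computation for noncolluding coded databases,'' 2020, arXiv:2003.10007.

\bibitem{GK}
P.~G\'acs and J.~K\"orner, ``Common information is far less than mutual information,'' \emph{Probl. Control Inf. Theory}, vol.~2, no.~2, pp.~149--162, 1973.

\bibitem{Wit}
H.~S. Witsenhausen, ``On sequences of pairs of dependent random variables,'' \emph{SIAM J. Appl. Math.}, vol.~28, no.~1, pp.~100--113, 1975.

\bibitem{CRZ}
G.~Caillat-Grenier, A.~Romashchenko, and R.~Zyavgarov, ``Common information in well-mixing graphs and applications to information-theoretic cryptography,'' 2024, arXiv:2405.05831.

\bibitem{MR}
R.~Matveev and A.~Romashchenko, ``Spectral conditions for the Ingleton inequality,'' 2026, arXiv:2602.16536.

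\bibitem{OD}
R.~O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge Univ. Press, 2014.

\bibitem{KLLM}
P.~Keevash, N.~Lifshitz, E.~Long, and D.~Minzer, ``Hypercontractivity for global functions and sharp thresholds,'' \emph{J. Amer. Math. Soc.}, vol.~37, pp.~245--279, 2024.

\bibitem{SJ18}
H.~Sun and S.~A. Jafar, ``Multiround private information retrieval: Capacity and storage overhead,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~8, pp.~5743--5754, 2018.

\bibitem{SW}
D.~Slepian and J.~K. Wolf, ``Noiseless coding of correlated information sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, no.~4, pp.~471--480, 1973.

\bibitem{Cover}
T.~M. Cover, ``A proof of the data compression theorem of Slepian and Wolf for ergodic sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, no.~2, pp.~226--228, 1975.

\bibitem{Tropp}
J.~A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol.~12, no.~4, pp.~389--434, 2012.

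\bibitem{LN}
R.~Lidl and H.~Niederreiter, \emph{Finite Fields}, 2nd~ed. Cambridge Univ. Press, 1997.

\end{thebibliography}

\end{document}
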